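# Reward-Augmented DPO Learns Optimal Responses Without Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-augmented DPO (Zhang et al., 2025) conditions preference pairs on their judge scores and requests the top score at inference, in the hope of producing responses better than those in the data. Its existing guarantee, like those of other offline alignment methods, assumes that the data covers the optimal policy. We prove a guarantee that needs no such assumption. Suppose that the judge is *anchored*, meaning that it grades a response against the best response to the same prompt, and that prompts are *smoothed* by a small random perturbation. Then, for every finite class of such judges and under mild conditions on the logged pairs, unregularized reward-augmented DPO finds the exactly optimal response from polynomially many samples. The data need not contain a single good response. In the same setting, every method that uses only preferences or score gaps can require exponentially many samples. Our rate is minimax optimal, and neither anchoring nor smoothing can be dropped. We also determine a faster minimax rate for additive judges, give an efficient decoder for arbitrary score predictors, and extend the result to stochastic multi-turn environments.

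## 1 Introduction

Direct alignment methods such as DPO (Rafailov et al., 2023) learn from the order of two responses and discard the scores that produced it. Zhang et al. (2025) keep the scores by treating them as goals. Each pair is used twice, and each response wins when the goal is its own score. They argue that a model trained on all quality levels can extrapolate to optimal responses that the data rarely shows, and they report large empirical gains.

Their theory leaves this claim open. It concerns a variant with an SFT regularizer and assumes a finite partial coverage coefficient. That assumption says that accuracy on logged responses transfers to optimal responses, which is the extrapolation one would like to explain. The only bound given for the coefficient is a density ratio, and this ratio is infinite when optimal responses are absent. The theory also does not show that scores achieve anything that preferences cannot.

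We identify a mechanism that produces the transfer. Requesting a 10 on every prompt presumes that 10 means "the best possible answer to this prompt". On such a scale, the score of a poor response measures how far it falls short of the best one. The score therefore reacts when a change in the prompt improves the best response. It does not react when the change improves only other unseen responses. Variation across prompts then reveals, step by step, what the best response contains. The signal is shared by both members of a pair, so a score gap can cancel it completely. Goal relabeling retains it.

Our main theorem makes this quantitative. It applies to the relabeling, loss and inference rule that Zhang et al. use in practice, with hard labels and no regularizer. For responses of length $H$ and perturbations of scale $1/\kappa$, a factor of order $\kappa H$ takes the place of the coverage coefficient. We assume no relation between the utilities of logged and unlogged responses.

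We complement the theorem with matching lower bounds and an exponential separation. On one instance, reward-augmented DPO needs $O(H^4)$ pairs, while every algorithm restricted to preferences or exact score gaps needs more than $2^{H-3}$.

## 2 Background

**Scored Preference Data.** We observe $N$ independent examples $(x,y_1,y_2,s_1,s_2)$, each consisting of a prompt, two responses and their scores

$$s_i=r^\star(x,y_i)+\tau Z_i .$$

Here $r^\star$ is the judge's mean score, $\tau>0$ is known, and $Z_1,Z_2$ are standard Gaussians independent of everything else. For a deterministic judge, the learner can add this noise itself. Test prompts have the same distribution as training prompts.

**Reward-Augmented DPO.** Each example becomes two preferences: $y_1\succ y_2$ under the goal $g=s_1$, and $y_2\succ y_1$ under $g=s_2$. A policy $\pi(y\mid x,g)$ is fitted to these $2N$ preferences with the loss

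$$-\log\sigma\Big(\beta\log\frac{\pi(y_w\mid x,g)}{\pi_{\rm ref}(y_w\mid x,g)}-\beta\log\frac{\pi(y_l\mid x,g)}{\pi_{\rm ref}(y_l\mid x,g)}\Big),$$

where $\sigma$ is the logistic function and $y_w\succ y_l$. At inference, $g=r_{\max}$. The construction is motivated by the goal-conditioned reward $-(g-r(x,y))^2$.

## 3 Absolute Scores Reveal Responses That the Data Omits

### 3.1 Limitations of Relative Feedback

Table 1 shows four responses, of which only $y_1$ and $y_2$ are ever logged. The prompt contains features $\xi_1,\dots,\xi_4\in[0,1]$ that describe how relevant each response's content is. Two candidate judges disagree about whether $y_3$ or $y_4$ is excellent. They produce the same score gap on every logged pair, so no amount of relative feedback separates them.

| | Judge A | Judge B |
|---|---|---|
| utility of $y_1$ | $2+\xi_1$ | $2+\xi_1$ |
| utility of $y_2$ | $1+\xi_2$ | $1+\xi_2$ |
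| utility of $y_3$ | $8+\xi_3$ | $\xi_3$ |
| utility of $y_4$ | $\xi_4$ | $8+\xi_4$ |
| score gap of the pair | $1+\xi_1-\xi_2$ | $1+\xi_1-\xi_2$ |
| score of $y_1$ | $4+\xi_1-\xi_3$ | $4+\xi_1-\xi_4$ |

*Table 1: Each score is 10 minus the shortfall in utility from the best response. The score of $y_1$ identifies the optimum, while the gap does not.*

### 3.2 Anchored Scores Penalize the Omissions That Matter

In general, a response consists of $H$ steps, such as tokens or tool calls, and the prompt carries a feature $\xi_j$ for each possible step $j$. The utility of a response is an unknown function of the context and of the features of its own steps, increasing in the latter. An anchored judge compares this utility with the best attainable utility.

Suppose a logged response omits step $j$. As $\xi_j$ grows, its score stays constant until $j$ enters the optimal response, and falls from then on. If two judges disagree about whether $j$ is optimal, one score is flat while the other is falling. The two scores can be close only on a short interval of values of $\xi_j$, which a smoothed prompt is unlikely to hit. Hence judges that agree on the scores of poor responses must usually agree on the best response.

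## 4 Method

Let $\mathcal R$ be a finite class of anchored judges. For example, a model with $P$ fixed-precision parameters has $\log|\mathcal R|=O(P)$. We run reward-augmented DPO over the KL-regularized optimal policies of the goal-conditioned rewards:

$$\pi_r(y\mid x,g)\propto\pi_{\rm ref}(y\mid x,g)\exp\Big(-\frac{(g-r(x,y))^2}{2\tau^2\beta}\Big),\qquad r\in\mathcal R. \tag{1}$$

A pair of identical responses has constant DPO loss, so the pairs must show some spread in quality. We measure it by the *contrast*, defined in (2). The contrast is bounded below whenever, with constant probability, the two mean scores differ by about $\tau$. Their position on the scale is irrelevant: scores of 2 and 3 serve as well as scores of 9 and 10.

**Theorem 4.1 (Informal version of Theorem A.5).** *Suppose that $r^\star\in\mathcal R$, the prompts are smoothed, and the contrast is at least $\rho$. For an inverse-polynomially small $\beta$, the trained policy prompted with $r_{\max}$ fails to output the optimal response with probability*

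$$O\left(\Big(\frac{\Lambda^2\tau^2\log|\mathcal R|}{\rho N}\Big)^{1/3}+\frac{\log|\mathcal R|}{\rho N}\right),$$

*where $\Lambda$ is the smoothing parameter of Assumption A.3.*

For independent Gumbel, logistic or exponential features of scale $1/\kappa$, one has $\Lambda=2\kappa H$, whatever the vocabulary size. This holds for every logging policy that ignores the features, and for softmax and greedy logging policies. It holds even if the logging policy always returns the same two bad responses.

If mean scores lie in $[0,r_{\max}]$, multiplying the bound by $r_{\max}^2$ bounds the suboptimality $J(\pi^*)-J(\widehat\pi)$ studied by Zhang et al. Appendix A contains the formal statements and all proofs.

## 5 Related Work

**Coverage in Offline Alignment.** Coverage of the comparator policy governs the worst-case difficulty of offline learning (Rashidinejad et al., 2021). Guarantees for preference optimization assume it as a density ratio or as a class-dependent transfer coefficient (Zhan et al., 2024; Liu et al., 2024; Huang et al., 2025). Jia et al. (2025) reduce trajectory coverage to state-action coverage. Mousavi-Hosseini and Erdogdu (2026) show that leaving the base model's support can take exponentially many outcome rewards. We prove a transfer inequality for every anchored class, including cases where no optimal step is ever logged. The known lower bounds do not apply because their instances are not both anchored and smoothed.

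**Ratings and Conditional Training.** RPO (Adler et al., 2024), REBEL (Gao et al., 2024) and the algorithms of Viano et al. (2026) use score gaps, so our separation applies to all of them. Viano et al. obtain better rates than DPO while retaining a concentrability factor. The regret bounds of Lee et al. (2026), who compare pointwise and pairwise losses, also involve coverage. Kumar et al. (2019) proposed reward conditioning partly for extrapolation, but the analysis of Brandfonbrener et al. (2022) requires the target return to be covered. Our reading of the relabeled loss as a classification likelihood is the standard one for ranking-based noise-contrastive estimation (Ma and Collins, 2018).

**Learning from Optimal Values.** The envelope theorem says that derivatives of an optimal value describe the optimizer (Milgrom and Segal, 2002). Delalande and Mérigot (2023) bound differences of gradients of convex functions by differences of their values. Parameter recovery from observed optima is studied for linear programs (Ahmed and Guan, 2005) and for maxima of linear models (Ghosh et al., 2019; Cherapanamjeri et al., 2023). Knox et al. (2024) argue that human preferences reflect regret, which is close in spirit to anchoring.

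**Smoothed Analysis.** Our transfer inequality adapts the threshold argument of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006) to two different unknown objectives. Its companion margin bound is essentially their lemma. The use of hazard rates follows Abernethy et al. (2015). Kannan et al. (2018) show that smoothed contexts make greedy linear bandits succeed by diversifying the observed features. Here the relevant actions are never observed.

## 6 Sharpness and Extensions

**Relative Feedback Is Exponentially Weaker.** Theorem A.7 gives the separation announced in Section 1, with two candidate judges and on-policy data. It also shows that full scores are insufficient once anchoring or smoothing is removed.

**The Rates Are Optimal.** The exponent $1/3$ and the dependence on $\Lambda$, $\tau$ and $\log|\mathcal R|$ cannot be improved by any algorithm (Theorem A.8). Suppose instead that features enter additively, are strongly smoothed at scale $1/\lambda$, and are added to a base utility in $[0,B]$. For $\lambda H\tau\ge1$ and $\lambda HB\ge4$, the minimax loss in score is then

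$$\Theta\Big(B\min\Big\{1,\frac{\lambda^2H^2\tau^2\log|\mathcal R|}{N}\Big\}\Big).$$

Least squares on the scores attains this rate, and reward-augmented DPO attains it up to its contrast terms (Theorem A.6). The information thus comes from the absolute scores, and relabeling makes it available to DPO.

**Any Accurate Scorer Yields a Generator.** Theorem A.9 converts an arbitrary predictor of logged scores into the optimal response. It uses one evaluation per candidate step and needs no search over responses.

**The Mechanism Survives Stochastic Dynamics.** Theorem A.10 gives a coverage-free guarantee in multi-turn environments with unknown transitions.

## 7 Conclusion

Under anchored judges and smoothed prompts, reward-augmented DPO provably learns optimal responses that never occur in its training data, in settings where relative feedback cannot. These assumptions replace coverage and are not implied by it. They require the judge to be sensitive to the best response, and the prompt to vary in a way that affects each step separately. Whether practical judges behave this way is an empirical question that we have not tested. The training guarantees are statistical: they assume that the loss can be minimized and that (1) can be sampled.

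## Impact Statement

The results suggest that the scores of weak answers can disclose a grader's ideal answer. This may matter for benchmarks that publish scores while keeping solutions private.

## A Theory

### A.1 Concepts

- A function $f$ *increases at rate at least one* if $f(a')-f(a)\ge a'-a$ whenever $a'\ge a$. The set on which it lies in a given interval of length $\ell$ then has Lebesgue measure at most $\ell$. Decrease is defined symmetrically.
- An *upper interval* is a set of feature values that is closed under increasing the value. Any two upper intervals are nested.
- The squared Hellinger distance $1-\sum\sqrt{pq}$ is at least $\mathrm{TV}(p,q)^2/2$. Pinsker's inequality states that $\mathrm{TV}^2\le\mathrm{KL}/2$.
- $C$ and $\rho_0$ denote positive absolute constants that may change between occurrences. All functions are measurable.

### A.2 Theoretical Formulation

**Prompts and responses.** A set $\mathcal J$ of $d$ steps is partitioned into $H$ layers. A response is a set containing one step from each layer, and $\mathcal Y$ is any family of at least two responses. For token sequences, the steps can be the position-token pairs or the prefixes.

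A prompt is $x=(c,\xi)$, with an arbitrary context $c$ and features $\xi\in I^{\mathcal J}$ for an interval $I$. We write $\mathbf 1_j$ and $\mathbf 1_y$ for indicator vectors. The pair $(y_1,y_2)$ can have any joint law given $x$, and $\mu(\cdot\mid x)$ is the law of $y_1$.

**Definition A.1 (Anchored judge).** A judge $r$ is anchored if

$$r(x,y)=F_c\big(U(x,y),V(x)\big),\qquad V(x)=\max_{y\in\mathcal Y}U(x,y),$$

where:

1. $U(x,y)$ does not depend on $\xi_j$ for $j\notin y$, and increases at rate at least one in $\xi_j$ for $j\in y$.
2. $F_c(u,u)=r_{\max}$, and $F_c(u,v)$ decreases at rate at least one in $v\ge u$.

It is *additive with range $B$* if $F_c(u,v)=r_{\max}+u-v$ and $U(x,y)=\theta(c,y)+\sum_{j\in y}\xi_j$, for an arbitrary $\theta$ with values in $[0,B]$.

The unit rates fix the scale of the features. Both $U$ and $F$ may differ between judges. For example, the ratio score $10\,U/V$ satisfies condition 2 when $U\in[1,3]$.

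Let $y_r(x)$ maximize $U(x,\cdot)$, with ties broken by a fixed order, and let $y^\star=y_{r^\star}$. Condition 2 gives $r_{\max}-r(x,y)\ge V(x)-U(x,y)$.

**The estimator.** Write $r_i=r(x,y_i)$. For the policy (1), the DPO logit in favor of $y_1$ is

$$m_r(g)=\frac{r_1-r_2}{\tau^2}\Big(g-\frac{r_1+r_2}{2}\Big).$$

The average loss of the two relabeled pairs is

$$\ell_r=-\tfrac12\log\sigma(m_r(s_1))-\tfrac12\log\sigma(-m_r(s_2)).$$

Reward-augmented DPO returns $\widehat\pi=\pi_{\hat r}$, where $\hat r$ minimizes the empirical mean of $\ell_r$ over $\mathcal R$. This minimizer does not depend on $\beta$. Set

$$\varepsilon=\frac{\log|\mathcal R|}{N}+\min_{r\in\mathcal R}\mathbb E[\ell_r-\ell_{r^\star}].$$

The second term measures misspecification on logged responses only. It is nonnegative, and it vanishes if $r^\star\in\mathcal R$ (see Section A.5).

**Contrast.** With $\Delta=(r^\star_1-r^\star_2)/\tau$, define

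$$\omega(x,y_1)=\mathbb E\big[\min(1,\Delta^2)\,e^{-\Delta^2/4}\,\big|\,x,y_1\big]. \tag{2}$$

Large gaps need not cause an exponential loss, since the learner can increase $\tau$ by adding noise to the scores.

### A.3 Assumptions for Theoretical Analysis

**Assumption A.2 (Anchoring).** The judge $r^\star$ and all members of $\mathcal R$ are anchored, and $2\le|\mathcal R|<\infty$.

**Assumption A.3 (Smoothing).** There are $\kappa,\nu_j\ge0$ and $M\ge1$ with the following property. For each $j$, given $(c,\xi_{-j})$, the feature $\xi_j$ has a density $p_j$, and

$$p_j(a)\le\kappa\,\mathbb P(\xi_j\ge a\mid c,\xi_{-j})+\nu_j,\qquad \sum_{y\not\ni j}\ \sup_{\xi_j}\mu(y\mid x)\le M.$$

We write $\Lambda=M\big(2\kappa H+\sum_j\nu_j\big)$.

The first inequality holds with $\kappa=0$ for bounded conditional densities. It holds with $\nu_j=0$ for exponential, Laplace, logistic and Gumbel features of scale $1/\kappa$.

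The second inequality limits how much a response that omits $j$ can encode about $\xi_j$. It places no lower bound on any probability. It holds with $M=1$ whenever raising $\xi_j$ never makes such a response more likely, because all the suprema are then approached at the lower end of $I$. This includes every policy that ignores $\xi$, and the softmax and greedy policies of any utility satisfying condition 1.

**Assumption A.4 (Strong smoothing).** The interval $I$ is unbounded above. Given $(c,y_1)$, the features have a joint density satisfying $p(\xi+t\mathbf 1_j)\ge e^{-\lambda t}p(\xi)$ for all $j$ and $t\ge0$.

Independent features from the four families above satisfy this with $\lambda=\kappa$ when $\mu$ ignores $\xi$. If $\log\mu$ is Lipschitz in each feature, its Lipschitz constant is added to $\lambda$. The main theorem does not use this assumption.

### A.4 Theoretical Results

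Probabilities and expectations are over the training data and a fresh example.

**Theorem A.5 (Learning without coverage).** *Under Assumptions A.2 and A.3, for every $\rho\in(0,1]$ and $k\ge1$,*

$$\mathbb P\big(|y_{\hat r}(x)\setminus y^\star(x)|\ge k\big)\le C\Big(\frac{\Lambda^2\tau^2\varepsilon}{k^2\rho}\Big)^{1/3}+\frac{C\varepsilon}{\rho}+\mathbb P(\omega<\rho).$$

*If $\pi_{\rm ref}\ge e^{-L}$ on $\mathcal Y$ and $\beta\le[2N^2\Lambda^2\tau^2(L+\log N)]^{-1}$, then a sample from $\widehat\pi(\cdot\mid x,r_{\max})$ differs from $y_{\hat r}(x)$ with probability at most $3/N$.*

Taking $k=1$ gives Theorem 4.1. When $\Lambda=2\kappa H$, the probability of getting a fixed fraction of the steps wrong has a bound with no explicit dependence on $H$.

**Theorem A.6 (Fast rate).** *Under Assumptions A.2 and A.4, if all judges are additive with range $B$, then for every $\rho\in(0,1]$,*

$$\mathbb E\big[r_{\max}-r^\star(x,y_{\hat r}(x))\big]\le C\Big(B+\frac1{\lambda H}\Big)\Big(\frac{(1+\lambda^2H^2\tau^2)\varepsilon}{\rho}+\mathbb P(\omega<\rho)\Big).$$

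*The left side is also at most $2B$. If $r^\star\in\mathcal R$ and $\hat r$ is instead the least-squares fit to the scores $s_1$, then this theorem and Theorem A.5 hold with $\omega$ and $\rho$ replaced by $1$.*

**Theorem A.7 (Separation).** *For each $H\ge3$ there is an instance with two anchored judges, mean scores in $[0,10]$, $\tau=1$ and $\mu=\pi_{\rm ref}$, such that:*

1. *Reward-augmented DPO, with $\beta$ as in Theorem A.5, outputs a response of score $10$ except with probability $C(H^4/N)^{1/3}$.*
2. *Suppose $N\le2^{H-3}$. Any learner that sees only prompts, responses and exact gaps $r^\star_1-r^\star_2$ outputs a response of score below $4$ with probability at least $1/4$, under one of the two judges.*
3. *The lower bound in item 2 also holds for learners that see full scores, if the features are fixed at zero or if the judges report $U$ in place of the anchored score.*

Bradley–Terry labels, noisy gaps and the order of the two scores can all be simulated from exact gaps, so item 2 covers them.

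**Theorem A.8 (Minimax lower bounds).** *Let $n,N\ge1$. In each case below there is a class of $2^n$ anchored judges such that every learner, given full scores, suffers the stated loss for some $r^\star$ in the class.*

1. *For any $\Lambda,\tau$ with $\Lambda\tau\ge4$: Assumption A.3 holds, $\omega\ge\rho_0$, and the probability of missing $y^\star$ is at least $C^{-1}\min\{1,(\Lambda^2\tau^2n/N)^{1/3}\}$.*
2. *For any $\lambda,H,B,\tau$ with $\lambda HB\ge4$: Assumption A.4 holds, the judges are additive with range $B$, and the expected loss in score is at least $C^{-1}B\min\{1,\lambda^2H^2\tau^2n/N\}$.*

**Theorem A.9 (Decoding any scorer).** *Let $r^\star$ be anchored and let Assumption A.4 hold. Let $f$ be any function with $\mathbb E(f(x,y_1)-r^\star(x,y_1))^2\le\epsilon^2$, where $\epsilon>0$. Given $(x,y_1)$, one can output $y^\star(x)$ using at most $d+1$ evaluations of $f$, with failure probability at most $C(d\lambda^2H^2\epsilon^2)^{1/3}$.*

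For the last result, a *model* assigns to each context a finite-horizon MDP on a fixed layered space of $S$ states with finitely many actions. Transitions do not depend on $\xi$, and the state-action pair $j$ pays $\theta(c,j)+\xi_j$. A logged trajectory $y_1$ has mean score $r_{\max}+(\text{its return})-V(x)$, where $V$ is the optimal expected return.

**Theorem A.10 (Multi-turn environments).** *Let $\mathcal R$ be a finite class of models containing the truth, and let Assumption A.4 hold. Fit a model to the scores by least squares, and run a deterministic optimal policy of that model in the true environment. With $\varepsilon=\log|\mathcal R|/N$, the probability that it ever takes a suboptimal action is at most $C(\lambda^2S^2\tau^2\varepsilon)^{1/3}+C\varepsilon$.*

### A.5 Proof of Theorem A.5

**From logged scores to optimal responses.** The central step is the following inequality.

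**Lemma A.11 (Transfer).** *Under Assumption A.3, any two anchored judges $r,r'$ and any $t>0$ satisfy*

$$\mathbb E\Big[|y_r\setminus y_{r'}|\cdot\mathbb 1\{|r(x,y_1)-r'(x,y_1)|\le t\}\Big]\le2t\Lambda. \tag{3}$$

*Moreover, the two largest utilities of an anchored judge differ by at most $t$ with probability at most $2t\Lambda$.*

*Proof.* Fix a step $j$ used by some response, fix $(c,\xi_{-j})$ and a response $y\not\ni j$, and vary $a=\xi_j$. For the judge $r$, write $V=\max\{W_0,W_1(a)\}$. Here $W_0$ is the best utility among responses omitting $j$, and $W_1$ is the best among those containing $j$. By condition 1, $W_0$ and $U(x,y)$ are constant, while $W_1$ increases at rate at least one.

Thus $Q_r=\{a:j\in y_r\}$ is an upper interval. By condition 2, $r(x,y)$ is constant off $Q_r$ and decreases at rate at least one on $Q_r$.

The same holds for $r'$. Since $Q_r$ and $Q_{r'}$ are nested, one score is constant on their symmetric difference and the other decreases at rate at least one. Therefore, with $y_1=y$ fixed, the event

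$$E_j=\{j\in y_r\triangle y_{r'},\ j\notin y_1,\ |r(x,y_1)-r'(x,y_1)|\le t\}$$

restricts $a$ to a set of measure at most $2t$. Lemma A.12 with $K=y_r\cup y_{r'}$ gives $\sum_j\mathbb P(E_j)\le2t\Lambda$. In each layer where $y_r$ and $y_{r'}$ differ, at least one of their two steps is absent from $y_1$. This proves (3).

For the second claim, let $K$ be the union of the two best responses. Raising $\xi_j$ improves only responses containing $j$, so it preserves the property $j\in K$. Suppose the two best utilities are within $t$. Some $j\notin y_1$ belongs to exactly one of the two responses, and for this step $|W_1(a)-W_0|\le t$. This again restricts $a$ to a set of measure at most $2t$, and Lemma A.12 applies. ∎

**Relabeling gives a well-specified likelihood.** Condition on $(x,y_1,y_2)$. Draw $i$ uniformly from $\{1,2\}$ and set $g=s_i$. The function $m_{r^\star}$ is the log-ratio of the densities of $s_1$ and $s_2$, so $\mathbb P(i=1\mid g)=\sigma(m_{r^\star}(g))$.

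Let $q_r(\cdot\mid g)$ be the distribution on $\{1,2\}$ with $q_r(1\mid g)=\sigma(m_r(g))$. Then $\mathbb E[\ell_r-\ell_{r^\star}]=\mathbb E\,\mathrm{KL}(q_{r^\star}\|q_r)\ge0$. Applying the arithmetic-geometric mean inequality to the two relabeled pairs gives

$$\mathbb E\,e^{-(\ell_r-\ell_{r^\star})/2}\le\mathbb E\sqrt{\frac{q_r(i\mid g)}{q_{r^\star}(i\mid g)}}=1-\mathsf D(r),$$

where $\mathsf D(r)$ is the expected squared Hellinger distance between $q_r$ and $q_{r^\star}$. Lemma A.13 yields $\mathbb E\,\mathsf D(\hat r)\le\varepsilon$.

**The likelihood identifies the absolute score.** Fix $r$ and $(x,y_1,y_2)$, and define

$$\eta_i=r_i-r_i^\star,\qquad a=\frac{\eta_1-\eta_2}{\tau},\qquad b=\frac{\eta_1+\eta_2}{2\tau},\qquad z=\frac{g-(r_1^\star+r_2^\star)/2}{\tau}.$$

Then $m_{r^\star}=\Delta z$ and $m_r-m_{r^\star}=az-(\Delta+a)b$. On one of the intervals $[1/2,1]$ and $[-1,-1/2]$, the two terms of this difference do not have opposite signs. On that interval,

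$$|m_r-m_{r^\star}|\ge\frac{|a|}2+|\Delta+a||b|\ge\frac14\min(1,|\Delta|)\min(1,|\eta_1|/\tau).$$

The last inequality is immediate if $|a|\ge|\Delta|/2$. Otherwise it follows from $|\Delta+a|\ge|\Delta|/2$ and $|\eta_1|/\tau\le|a|+|b|$.

The variable $z$ is an equal mixture of $\mathcal N(\pm\Delta/2,1)$, so its density on $[-1,1]$ is at least $C^{-1}e^{-\Delta^2/8}$. There $|m_{r^\star}|\le|\Delta|$, and $\sigma'\ge e^{-|\Delta|-1}/4$ within distance one of $m_{r^\star}$. The squared Hellinger distance, averaged over $g$, is therefore at least

$$C^{-1}e^{-\Delta^2/8-2|\Delta|}\min(1,\Delta^2)\min(1,\eta_1^2/\tau^2).$$

Now use $2|\Delta|\le\Delta^2/8+8$ and average over $y_2$. With $\eta=\hat r(x,y_1)-r^\star(x,y_1)$, we obtain

$$\mathbb E\big[\omega\min(1,\eta^2/\tau^2)\big]\le C\varepsilon. \tag{4}$$

**Concluding the proof.** Condition on the training data and apply (3) to $\hat r$ and $r^\star$. Together with (4) and Markov's inequality, this gives, for $0<t\le\tau$,

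$$\mathbb P(|y_{\hat r}\setminus y^\star|\ge k)\le\frac{2t\Lambda}{k}+\mathbb P(|\eta|>t)\le\frac{2t\Lambda}{k}+\frac{C\tau^2\varepsilon}{\rho t^2}+\mathbb P(\omega<\rho).$$

The choice $t=\min\{\tau,(k\tau^2\varepsilon/(\rho\Lambda))^{1/3}\}$ proves the first claim.

For the second, let $\gamma=1/(N\Lambda)$. By Lemma A.11, except with probability $2/N$, every $y\ne y_{\hat r}$ has $r_{\max}-\hat r(x,y)>\gamma$. Under (1) with $g=r_{\max}$, these responses then have total probability at most $\exp(L-\gamma^2/(2\tau^2\beta))\le1/N$. ∎

### A.6 Proof of Theorem A.6

Condition on the training data and on $(c,y_1)$. Let $U,V,y$ denote the utility, optimal value and optimal response of $r^\star$, and let $U',V',y'$ denote those of $\hat r$. Both maximizers are almost surely unique. By additivity, $\eta(\xi)=V(\xi)-V'(\xi)+\text{const}$. Define

$$G=V-U(y'),\quad G'=V'-U'(y),\quad \bar G=\max(G,G'),\quad t_0=\frac1{\lambda H},\quad w=\min(t_0,2|\eta|).$$

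The loss in score is $G$. The features cancel in $G+G'$, so $\bar G\le2B$. Almost surely, $G>0$ if and only if $G'>0$.

**Two shifts expose a disagreement.** Let $T_t\xi=\xi+t\mathbf 1_{y'(\xi)}$ and $T'_t\xi=\xi+t\mathbf 1_{y(\xi)}$. The map $T_t$ raises the utility of $y'$ by $tH$, and every other utility by at most $t(H-1)$. Hence $V'$ rises by exactly $tH$, while $V$ rises by at most $tH-\min(t,G)$. Together with the symmetric argument for $T'_t$, this gives

$$\eta(T_t\xi)\le\eta(\xi)-\min(t,G),\qquad\eta(T'_t\xi)\ge\eta(\xi)+\min(t,G').$$

For $t\in[t_0,2t_0]$, it follows that

$$\max\{w(T_t\xi),w(T'_t\xi)\}\ge\min(t_0,\bar G(\xi)). \tag{5}$$

The map $T_t$ preserves $y'$, so it is an injective piecewise translation. Assumption A.4 gives $p(\xi)\le e^2p(T_t\xi)$. The same facts hold for $T'_t$, which preserves $y$.

**Large losses.** By (5) and a change of variables,

$$\mathbb P(\bar G>t_0)\le2e^2\,\mathbb P(w=t_0)\le2e^2\,\mathbb E[w^2]/t_0^2.$$

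**Small losses.** If $0<\bar G\le t_0$, then (5) implies

$$\bar G(\xi)\le w(T_t\xi)\,\mathbb 1\{0<G(\xi)\le w(T_t\xi)\}+w(T'_t\xi)\,\mathbb 1\{0<G'(\xi)\le w(T'_t\xi)\}.$$

Average over $t\in[t_0,2t_0]$ and substitute $\zeta=T_t\xi$ in the first term. For fixed $\zeta$, with $y'=y'(\zeta)$, any preimage $\xi$ with $G(\xi)>0$ satisfies

$$G(\xi)=\max_{z\in\mathcal Y\setminus\{y'\}}\big[U(\zeta,z)-U(\zeta,y')+t\,|y'\setminus z|\big].$$

The right side increases at rate at least one in $t$. It therefore lies in $(0,w(\zeta)]$ for a set of $t$ of measure at most $w(\zeta)$. So the first term has expectation at most $e^2\,\mathbb E[w^2]/t_0$, and the second is symmetric.

**Concluding the proof.** Combining the two cases,

$$\mathbb E\,G\le C(B+t_0)\,\mathbb E\min(1,\eta^2/t_0^2).$$

Remove the conditioning. On $\{\omega<\rho\}$, bound the minimum by $1$. Elsewhere bound it by $(1+\tau^2/t_0^2)\min(1,\eta^2/\tau^2)$ and apply (4).

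For least squares, take $\ell_r=(s_1-r_1)^2/(2\tau^2)$. Then

$$\mathbb E\,e^{-(\ell_r-\ell_{r^\star})/2}=\mathbb E\,e^{-\eta_1^2/(8\tau^2)}\le1-\tfrac19\mathbb E\min(1,\eta_1^2/\tau^2).$$

Lemma A.13 gives (4) with $\omega$ replaced by $1$. Both proofs use the estimator only through (4). ∎

### A.7 Proofs of the Lower Bounds

All anchored judges in this section use $F_c(u,v)=r_{\max}+u-v$.

**Proof of Theorem A.7.** Let $\mathcal Y=\{0,1\}^H$, with position-bit pairs as steps. The two logged responses are independent and uniform, and the features are independent and uniform on $[0,1/(4H)]$. Fix two distinct strings $z,z'$ with first bit $0$. The two judges have $r_{\max}=10$ and utilities $U_z,U_{z'}$, where

$$U_z(x,y)=8\cdot\mathbb 1\{y=z\}+(\text{first bit of }y)+\sum_{j\in y}\xi_j.$$

Under $U_z$, the string $z$ scores $10$ and every other string scores in $[7/4,13/4]$.

Assumption A.3 holds with $\Lambda=8H^2$. Given any $y_1$, with probability at least $1/4$ the response $y_2$ is suboptimal and has the opposite first bit. In that case $3/4\le|\Delta|\le10$. Hence $\omega\ge\rho_0$, and Theorem A.5 gives item 1.

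The two judges produce identical gaps unless $z$ or $z'$ is logged, which has probability at most $4N2^{-H}\le1/2$. No output is optimal for both judges, so the two failure probabilities sum to at least $1/2$. This proves item 2. Under either modification in item 3, the two judges give identical scores outside $\{z,z'\}$, and the same argument applies. ∎

**Proof of Theorem A.8, item 1.** Take $H=1$, four responses numbered $1$ to $4$, and the fixed logged pair $(3,4)$. Put $\alpha=4/\Lambda\le\tau$. Independently draw $\xi_1$ uniformly from $[0,2\alpha)$ and $\zeta,\xi_3,\xi_4$ uniformly from $[0,\alpha)$. Set $\xi_2=(\xi_1+\zeta)\bmod2\alpha$. Every feature has conditional density at most $1/\alpha$, so Assumption A.3 holds with the given $\Lambda$.

For $b\in\{0,1\}$ and $0<t\le\alpha$, let the four utilities be

$$\xi_1+\alpha,\qquad\xi_2+bt,\qquad\xi_3,\qquad\xi_4-2\tau.$$

Then $1\le\Delta\le3$, so $\omega\ge\rho_0$. For $b=0$, response $1$ is always optimal. For $b=1$, response $2$ beats it exactly on the event $E=\{\zeta>\alpha-t,\ \xi_1+\zeta<2\alpha\}$, and

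$$\frac{t}{2\alpha}\le\mathbb P(E)\le\frac t\alpha,\qquad|V_0-V_1|\le t\,\mathbb 1_E.$$

Apply Lemma A.14 with $q=1$, the loss equal to the indicator of missing the optimum, and $t=\alpha\min\{1,(n\tau^2/(2N\alpha^2))^{1/3}\}$. The resulting lower bound is $t/(8\alpha)$, as claimed. ∎

**Proof of Theorem A.8, item 2.** The responses are the binary strings of length $H$, together with $o=2\cdots22$ and $o'=2\cdots23$. Steps are position-letter pairs, and the logged pair is always $(o,o')$. The features are independent exponentials of rate $\lambda$. For $b\in\{0,1\}$, let $\theta_b$ equal $B$ on binary strings of parity $b$ and $0$ elsewhere.

Let $A_b$ be the largest feature sum among binary strings of parity $b$, and let $A=\max(A_0,A_1)$. The cheapest way to change parity is to flip one bit, so

$$\delta:=|A_0-A_1|=\min_{h\le H}|\xi_{h,0}-\xi_{h,1}|.$$

This variable is exponential with rate $\lambda H$. Since $V_b=\max\{B+A_b,A_{1-b},U(o),U(o')\}$, we have

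$$\mathbb E(V_0-V_1)^2\le\mathbb E\,\delta^2=\frac{2}{\lambda^2H^2},\qquad V_0+V_1\ge2B+2A-\delta.$$

The feature sums of $(o,o')$ are an independent copy of those of $(0\cdots00,\,0\cdots01)$. Hence both are at most $A$ with probability at least $1/2$. On that event every response has $U_0+U_1\le B+2A$, so its two losses in score sum to at least $B-\delta$.

Also $\mathbb P(\delta>B/2)\le e^{-2}$. The expected minimum of the summed losses is therefore at least $(B/2)(1/2-e^{-2})\ge B/6$. Lemma A.14 with $q=\min\{1,n\lambda^2H^2\tau^2/(4N)\}$ gives the lower bound $qB/24$. ∎

### A.8 Proofs of the Extensions

**Proof of Theorem A.9.** Fix $0<t\le1/\lambda$ and let $x^j=(c,\xi+t\mathbf 1_j)$. Mark a step $j\notin y_1$ if $f(x,y_1)-f(x^j,y_1)>t/2$. In each layer, output a marked step if there is one, and the step of $y_1$ otherwise. If the result is not in $\mathcal Y$, output $y_1$.

By the proof of Lemma A.11, the true score drops by at least $t$ if $j\in y^\star(x)$. It does not change if $j\notin y^\star(x^j)$. The remaining case has probability

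$$\mathbb P(j\in y^\star(x^j))-\mathbb P(j\in y^\star(x))\le(e^{\lambda t}-1)\,\mathbb P(j\in y^\star(x)),$$

by Assumption A.4. These bounds sum over $j$ to at most $2\lambda Ht$.

The error of $f$ is at least $t/4$ at $(x,y_1)$ with probability at most $16\epsilon^2/t^2$. At each $(x^j,y_1)$, this bound grows by a factor of at most $e$. Outside all these events, the marked steps are exactly those of $y^\star\setminus y_1$, and the output is $y^\star$.

The failure probability is thus at most $2\lambda Ht+16(1+ed)\epsilon^2/t^2$. Choose $t=(d\epsilon^2/(\lambda H))^{1/3}$. If this exceeds $1/\lambda$, the claimed bound is trivial. ∎

**Proof of Theorem A.10.** Condition on the training data. Let $o_j(x)$ be the probability that a deterministic optimal policy of the true model visits the pair $j$ in that model. Define $o'_j(x)$ likewise for the fitted policy in the fitted model.

Run both policies in the true environment, coupled until they first choose different actions. At that state, the pair $j$ chosen by the true optimal policy has $o'_j=0$. Given $x$, the failure probability is therefore at most $\sum_jo_j\mathbb 1\{o'_j=0\}$.

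Fix $(c,y_1,\xi_{-j})$. As functions of $a=\xi_j$, the optimal values $V$ and $V'$ are convex and piecewise linear. Outside finitely many points, their derivatives are $o_j$ and $o'_j$. On the interval where $o'_j=0$, the score error $\eta=V-V'+\text{const}$ is nondecreasing with derivative $o_j$. Hence

$$\int o_j\,\mathbb 1\{o'_j=0,\ |\eta|\le t\}\,da\le2t.$$

Integrating the inequality of Assumption A.4 over the shift bounds the conditional density at $a$ by $\lambda\,\mathbb P(\xi_j\ge a\mid c,y_1,\xi_{-j})$. Where $o_j>0$, this is at most $\lambda\,\mathbb P(o_j>0\mid c,y_1,\xi_{-j})$. At most $S$ pairs have $o_j>0$, so summing over $j$ bounds the failure probability by $2t\lambda S+\mathbb P(|\eta|>t)$.

The least-squares version of (4) bounds the last term by $C\tau^2\varepsilon/t^2$ for $t\le\tau$. Optimize $t$ as in Section A.5. ∎

### A.9 Technical Lemmas

**Lemma A.12 (Summing over steps).** *Let Assumption A.3 hold. Let $K(x)\subseteq\mathcal J$ have size at most $2H$, and suppose that raising $\xi_j$ preserves $j\in K$. Let $E_j\subseteq\{j\in K,\ j\notin y_1\}$ be events determined by $(x,y_1)$. Suppose that, for fixed $(c,\xi_{-j},y_1)$, each $E_j$ restricts $\xi_j$ to a set of measure at most $\ell$. Then $\sum_j\mathbb P(E_j)\le\ell\Lambda$.*

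*Proof.* Fix $(c,\xi_{-j})$. The set $\{a:j\in K\}$ is an upper interval, so on it $p_j(a)\le\kappa\,\mathbb P(j\in K\mid c,\xi_{-j})+\nu_j$. Summing over the possible values of $y_1$ gives

$$\mathbb P(E_j\mid c,\xi_{-j})\le\ell\,\big(\kappa\,\mathbb P(j\in K\mid c,\xi_{-j})+\nu_j\big)\sum_{y\not\ni j}\sup_{\xi_j}\mu(y\mid x).$$

The last sum is at most $M$. Take expectations, sum over $j$, and use $\mathbb E|K|\le2H$. ∎

**Lemma A.13 (Likelihood bound; cf. T. Zhang, 2006).** *Suppose $\mathbb E\,e^{-(\ell_r-\ell_{r^\star})/2}\le1-\mathsf D(r)$ for all $r\in\mathcal R$. Then the empirical minimizer satisfies*

$$\mathbb E\,\mathsf D(\hat r)\le\frac{\log|\mathcal R|}N+\frac12\min_{r\in\mathcal R}\mathbb E[\ell_r-\ell_{r^\star}].$$

*Proof.* Let $X_r=N\mathsf D(r)-\frac12\sum(\ell_r-\ell_{r^\star})$, where the sum is over the sample. Independence gives $\mathbb E\,e^{X_r}\le1$. By Jensen's inequality, $\mathbb E\,X_{\hat r}\le\log\sum_r\mathbb E\,e^{X_r}\le\log|\mathcal R|$. Finally, the empirical loss of $\hat r$ is at most that of any fixed $r\in\mathcal R$. ∎

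**Lemma A.14 (Assouad's method).** *Fix a feature distribution and a logged pair. Let $r^0,r^1$ be judges of the form $r_{\max}+U_b-V_b$ whose utilities agree on that pair, and let $L_0,L_1\ge0$ be associated losses. Suppose $q\in(0,1]$ satisfies $Nq\,\mathbb E(V_0-V_1)^2\le n\tau^2/2$. Then there are a context distribution and a class of $2^n$ judges on which every learner has worst-case expected loss at least*

$$\frac q4\,\mathbb E\min_y\big[L_0(\xi,y)+L_1(\xi,y)\big].$$

*Proof.* Independently of the features, give each context $1,\dots,n$ probability $q/n$, and give context $0$ the remainder. For $v\in\{0,1\}^n$, use the judge $r^{v_i}$ in context $i\ge1$ and $r^0$ in context $0$.

Flipping $v_i$ shifts both logged mean scores in context $i$ by $\pm(V_0-V_1)$. The KL divergence between the two data distributions is $Nq\,\mathbb E(V_0-V_1)^2/(n\tau^2)\le1/2$, so their total variation distance is at most $1/2$. At a test prompt $(i,\xi)$, the learner's loss averaged over these two hypotheses is therefore at least $\frac14\min_y[L_0+L_1]$. Average over $v$, $\xi$ and the context. ∎
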